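# POLYNOMIAL DIAMETER OF RANDOM LINEAR PROGRAMS WITH FEW MORE CONSTRAINTS THAN VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a random linear program

$$P:\ \text{Max } cx \quad\text{subject to}\quad Ax\le b,$$

with $d$ variables and $n=d+m$ constraints, $m\ge2$. We assume only that the data are nondegenerate and that reversing an inequality does not change their distribution. Let $K=\lceil150\,m^2\log_2m\rceil$.

We prove that, if $n\ge10K$, the diameter of the feasibility set exceeds $K$ with probability at most $2^{-n/2}$. Its expected value, given feasibility, is at most $K+1$. For this range of $n$, which is where $n-d$ is at most of order $\sqrt{n/\log n}$, this gives a polynomial answer to a question of Adler and Berenguer. The bound holds for all right-hand sides at once, and only $O(m^2\log n)$ of the inequalities need to have random directions.

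In the same range, with high probability, every vertex is joined to an increasing ray by an increasing path of length $O(m^2\log m)$. If $n$ is at least a constant times $m^6\log^2m$, the Simplex method with the Random-Edge rule needs $O(m^3\log m)$ expected pivots from the worst starting vertex.

## INTRODUCTION

The Simplex method moves along the edges of a polyhedron, so it can be efficient from every starting vertex only if short edge paths exist. For a $d$-dimensional polyhedron with $d+m$ facets, the method of Kalai and Kleitman [12], as sharpened by Todd [21], bounds the diameter by $m^{\log_2m}$; see [14] for a recent refinement. No polynomial bound holds in general, since the polynomial Hirsch conjecture was disproved in 2026 (see the account in [6]). It is natural to ask how common the bad polyhedra are.

Adler and Berenguer [2] studied a setting in which this question does not depend on a choice of density. Their assumptions imply that, once the $n$ hyperplanes are given, all $2^n$ ways of directing the inequalities are equally likely. They computed the expected face numbers of the feasibility set. They ended by asking, as their most important question, about its expected diameter and about the expected number of pivots of variants of the Simplex method.

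The second part of that question was soon answered for parametric variants. Haimovich [10] and Adler [1] showed that the parametric path between two objectives, chosen independently of the directions of the inequalities, has linear expected length. Adler, Karp and Shamir [4], Adler and Megiddo [5] and Todd [20] obtained quadratic bounds for complete algorithms. These theorems do not bound the diameter, which is a maximum over exponentially many pairs of vertices, chosen after the program is known.

We know of no earlier bound on the expected diameter in this model, for the range treated here, that improves on the worst case. There are results for other models. Bonnet et al. [7] treat spherically distributed constraints whose number is exponential in the dimension. Narayanan, Shah and Srivastava [16] bound the diameter of a large part of the graph of a polytope with Gaussian perturbations.

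Let $m=n-d\ge2$ and $K=\lceil150\,m^2\log_2m\rceil$. Under the assumptions of Section 1, which are weaker than those of [2], we prove the following.

**(a)** If $n\ge10K$, the diameter is at most $K$ with probability at least $1-2^{-n/2}$, and its expectation, given feasibility, is at most $K+1$ (Theorem 2.2.1 and Corollary 1). More generally, it suffices to direct $s\ge\max(10K,\,100m^2\log_2n)$ of the inequalities at random. Except with probability $2^{-s/2}$, the diameter is then at most $K$ for every choice of the remaining directions and every right-hand side.

**(b)** If $n\ge10K$, then with probability at least $1-2^{-n/2}$ every vertex has an increasing path of at most $10m^2\log_2m$ edges to an increasing ray (Theorem 2.3.1).

**(c)** If $n$ is at least a constant times $m^6\log^2m$, the Random-Edge rule stops after $O(m^3\log m)$ expected pivots, even when the starting vertex is chosen with full knowledge of the program (Theorem 2.3.2). In the worst case this rule is not polynomial [9].

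In standard form, our range consists of programs with $m$ equations and many more variables. Its limit, $m$ fixed and $n\to\infty$, is one of the two limiting cases in [2], and is also the setting of Smale [19]. The range is not an easy one in the worst case. A wedge raises both $n$ and $d$ by one without reducing the diameter [13], so every polytope can be brought into the range with a polynomial increase in size.

The proof of (a) has two steps. First we fix two vertices and any $K$ constraints that are tight at both. We show that these $K$ inequalities can be directed in *at least one* way that creates a short path between the vertices. This is done by counting along the lines of the arrangement, using the Kruskal–Katona theorem. The Sauer–Shelah lemma then turns one good choice on every set of $K$ constraints into a statement about *almost all* choices on the whole set. No lengths, angles or condition numbers enter.

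We do not settle the question for all $n$ and $d$. In particular, the case $n=2d$ remains open. The limits of the results are discussed in Section 3.

## NOTATION AND DEFINITIONS

$E^d$ is Euclidean $d$-space, $A$ is an $n\times d$ matrix with rows $A_{i.}$, and $N=\{1,\dots,n\}$. Throughout, $d\ge2$ and $m=n-d\ge2$. We write $\log$ for the logarithm to base 2, and put

$$K=\lceil150\,m^2\log m\rceil,\qquad T=\lceil120\,m^3\log m\rceil .$$

Since $\log m\le2m/3$, we have

$$K+m\le128m^3\le m^{10},\qquad T\le81m^4. \tag{1}$$

A $k$-set is a set with $k$ elements. We abbreviate $M\cup\{j\}$ to $M+j$ and $M\setminus\{j\}$ to $M-j$.

The graph of a polyhedron $X$ consists of its vertices and bounded edges. Its diameter is $\delta(X)$, with $\delta(\emptyset)=0$. An unbounded edge is a *ray*. A path or ray is *increasing* if $cx$ increases strictly along it.

The *slack* of constraint $i$ is $y_i(x)=b_i-A_{i.}x$. For a *sign vector* $\sigma\in\{+1,-1\}^N$ let

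$$X_\sigma(b)=\{x\in E^d\mid\sigma_iy_i(x)\ge0\text{ for all }i\in N\}.$$

We write $X_\sigma$ when $b$ is fixed, and $X$ for the feasibility set of $P$.

Proofs end with □. Results quoted from the literature end with ▮.

## 1. THE RANDOM MODEL

### 1.0 Introduction

This section states the probabilistic assumptions and reduces the problem to counting sign vectors. It also records the two theorems on finite sets that the counting requires.

### 1.1 Random Directions of the Inequalities

**Assumption 1:**

For each $i$, replacing $(A_{i.},b_i)$ by $(-A_{i.},-b_i)$ does not change the joint distribution of $(A,b,c)$.

**Assumption 2:**

With probability one:

(i) any $d$ rows of $A$ are linearly independent;

(ii) no point lies on $d+1$ of the hyperplanes $y_i(x)=0$;

(iii) $c$ is not a linear combination of $d-1$ rows of $A$.

In [2], all coefficients are independent, symmetric about zero and continuously distributed. This implies Assumption 1. It also implies Assumption 2, because a determinant with independent, continuously distributed entries is almost surely nonzero.

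By Assumption 1, we may generate $P$ by first drawing $(A,b,c)$ and then taking $X=X_\sigma(b)$ for an independent, uniformly distributed $\sigma$. We shall therefore fix data satisfying (i)–(iii) and count sign vectors.

**Theorem 1.1.1** (Adler and Berenguer [2, Section 2.2]):

If (i) and (ii) hold, $X_\sigma$ is nonempty for exactly $\sum_{i=0}^d\binom ni$ sign vectors. In particular, if $d\ge n/2$, then $P$ is feasible with probability at least $1/2$. ▮

### 1.2 Families of Finite Sets

The first lemma is Lovász's form of the Kruskal–Katona theorem [15, Problem 13.31].

**Lemma 1.2.1:**

If a family of $(m+1)$-sets has $\binom z{m+1}$ members, where $z\ge m+1$ is real, then at least $\binom zm$ different $m$-sets are contained in members of the family. ▮

A family of sign vectors *shatters* a set $G$ of coordinates if every assignment of signs to $G$ is the restriction of some member. The next lemma is due to Sauer [17] and Shelah [18].

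**Lemma 1.2.2:**

A family of sign vectors on $s$ coordinates that shatters no $K$-set has at most $\sum_{i<K}\binom si$ members. ▮

For $s\ge10K$, the usual estimate of binomial sums gives

$$\sum_{i<K}\binom si\le\Big(\frac{es}K\Big)^K\le(10e)^{s/10}\le2^{0.48s}. \tag{2}$$

## 2. d-ARRANGEMENTS AND PATHS IN RANDOM LINEAR PROGRAMS

### 2.0 Introduction

In Section 2.1 we construct paths in the arrangement of hyperplanes, before the directions of the inequalities are fixed. Section 2.2 deduces the bound on the diameter. Section 2.3 brings in the objective function.

### 2.1 Paths in a d-Arrangement

Let $A$ and $b$ satisfy (i) and (ii). An $m$-set $M\subseteq N$ is called a *basis*. It determines the point $v(M)$ at which $y_i=0$ for all $i\notin M$. By (ii), $y_i(v(M))\ne0$ for $i\in M$. These points are the vertices of the arrangement, and we identify $M$ with $v(M)$.

We say that $\sigma$ *agrees* with $M$ if $\sigma_iy_i(v(M))>0$ for all $i\in M$. The vertices of $X_\sigma$ are the bases with which $\sigma$ agrees. Two of them are adjacent in $X_\sigma$ exactly when their union has $m+1$ elements.

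An $(m+1)$-set $L$ determines the *line* on which $y_i=0$ for all $i\notin L$. For $l\in L$, the slack $y_l$ is a nonconstant affine function on this line and vanishes at the vertex $L-l$. Thus the line carries exactly $m+1$ distinct vertices. Two consecutive ones are called *neighbors*. If $M$ and $M'$ are neighbors and $i\in M\cap M'$, then $y_i$ has the same sign at both, since its zero does not lie between them.

**Definition:**

A sequence of bases $M_0,\dots,M_t$, each a neighbor of the preceding one, is a *non-returning path* if no index that leaves the basis enters it again.

On a non-returning path, the bases containing a given index $i$ are consecutive, so $y_i$ has the same sign at all of them. If $\sigma$ gives this sign to every index that occurs, the path is an edge path of $X_\sigma$.

**Definition:**

Let $B$ and $M$ be bases and let $W\subseteq N\setminus M$. Then $M$ is *$W$-reachable from $B$* if there is a non-returning path from $B$ to $M$ whose bases are all contained in $W\cup M$.

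Each step of such a path removes a different element of $W$. The path therefore has at most $|W|$ edges.

**Lemma 2.1.1:**

Let $M$ be $W$-reachable from $B$.

(i) If $l\notin W\cup M$, then $M$ is $(W+l)$-reachable from $B$.

(ii) If $j\notin W\cup M$ and $M'=M+j-l$ is a neighbor of $M$, then $M'$ is $(W+l)$-reachable from $B$.

**Proof:**

For (i), use the same path. For (ii), append $M'$ to the path. The index $j$ has not occurred before, so the new path is non-returning. Its bases lie in $W\cup(M+j)=(W+l)\cup M'$. □

Let $\mathcal F$ be a family of $m$-subsets of a $k$-set $U\subseteq N$. Its *density* is $|\mathcal F|/\binom km$. A line $L\subseteq U$ is *mixed* if some, but not all, of its vertices belong to $\mathcal F$.

**Lemma 2.1.2:**

Let $\mathcal F$ have density $p$, where $0<p<1$, and put $q=\min(p,1-p)$. The number of mixed lines is at least

$$\frac{q\,(1-q^{1/m})}m\,(k-m)\binom km .$$

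**Proof:**

A family and its complement have the same mixed lines, so we may assume $p=q$. Write $|\mathcal F|=\binom zm$ with $z$ real and $m\le z\le k$. By Lemma 1.2.1, at most $\binom z{m+1}$ lines have all their vertices in $\mathcal F$.

There are $|\mathcal F|(k-m)$ pairs $(M,L)$ in which $M\in\mathcal F$ is a vertex of the line $L\subseteq U$. Lines that are not mixed account for at most $(m+1)\binom z{m+1}=|\mathcal F|(z-m)$ of these pairs. Each mixed line accounts for at most $m$. Hence there are at least $|\mathcal F|(k-z)/m$ mixed lines. Finally,

$$q=\prod_{i=0}^{m-1}\frac{z-i}{k-i}\ge\Big(\frac{z-m}{k-m}\Big)^m,$$

which gives $k-z\ge(k-m)(1-q^{1/m})$. □

The next lemma is the central step. It says that, by giving up a small set of indices, we can reach every basis formed from the remaining ones.

**Lemma 2.1.3:**

Let $B$ be a basis contained in a $k_0$-set $U_0\subseteq N$. There is a set $W\subseteq U_0$ with

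$$|W|\le7m^2\log k_0$$

such that every $m$-subset of $U_0\setminus W$ is $W$-reachable from $B$.

**Proof:**

We may assume $k_0>m$, so that $k_0\ge3$. We start with $W=\emptyset$ and add one index at a time. At any stage let $U=U_0\setminus W$ and $k=|U|$. Let $\mathcal F$ be the family of $m$-subsets of $U$ that are $W$-reachable from $B$, and let $p$ be its density. Initially $p>0$, because $B\in\mathcal F$. We stop when $p=1$.

Suppose $0<p<1$, which forces $k>m$. For $l\in U$, let $\mathcal F_l$ be the family of $(W+l)$-reachable $m$-subsets of $U-l$. By Lemma 2.1.1(i), each member of $\mathcal F$ lies in $k-m$ of the families $\mathcal F_l$.

Every mixed line $L$ has two neighbors $L-j\in\mathcal F$ and $L-l\notin\mathcal F$. By Lemma 2.1.1(ii), $L-l\in\mathcal F_l\setminus\mathcal F$. The pair $(l,L-l)$ determines $L$, so different lines give different pairs. With $q=\min(p,1-p)$, Lemma 2.1.2 yields

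$$\sum_{l\in U}|\mathcal F_l|\ge(k-m)\binom km\Big(p+\frac{q(1-q^{1/m})}m\Big).$$

Since $(k-m)\binom km=k\binom{k-1}m$, some $\mathcal F_l$ has density at least

$$p+\frac{q(1-q^{1/m})}m \tag{3}$$

among the $m$-subsets of $U-l$. Add this $l$ to $W$.

It remains to count the steps. At each step $1/\binom{k_0}m\le q\le1/2$. Hence $2^{-h-1}<q\le2^{-h}$ for an integer $h$ with

$$1\le h\le H=\Big\lfloor\log\binom{k_0}m\Big\rfloor\le\min(m\log k_0,\;k_0).$$

For a given $h$, the density $p$ lies in one of two intervals of length $2^{-h-1}$. By (3), the step increases $p$ by at least $2^{-h-1}(1-2^{-h/m})/m$. We use the inequality $1/(1-e^{-u})\le1+1/u$, valid for $u>0$. The number of steps starting in either one of the two intervals is at most

$$1+\frac m{1-2^{-h/m}}\le1+m+\frac{m^2}{h\ln2}.$$

The total number of steps is therefore at most

$$2(m+1)H+\frac{2m^2(1+\ln H)}{\ln2}\le3m^2\log k_0+4m^2\log k_0 .\qquad\square$$

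We can now join two given vertices.

**Theorem 2.1.1:**

Let $B$ and $B'$ be bases, and let $G\subseteq N$ be a $K$-set disjoint from $B\cup B'$. There are signs $\tau_i$, $i\in G$, with the following property. If $\sigma$ agrees with $B$ and $B'$ and equals $\tau$ on $G$, then the distance from $B$ to $B'$ in the graph of $X_\sigma$ is at most $K$.

**Proof:**

Apply Lemma 2.1.3 to $B\subseteq B\cup G$, obtaining $W$, and let $G'=G\setminus W$. Apply it again to $B'\subseteq B'\cup G'$, obtaining $W'$. By (1), each of $W$ and $W'$ has at most $70m^2\log m$ elements. Hence

$$|G'\setminus W'|\ge K-140m^2\log m\ge m .$$

Choose an $m$-set $M\subseteq G'\setminus W'$. There is a non-returning path from $B$ to $M$ within $W\cup M\subseteq B\cup G$. There is another from $B'$ to $M$ within $W'\cup M\subseteq B'\cup G'$. Together they have at most $|W|+|W'|\le K$ edges.

Since $W\cap G'=\emptyset$, an index of $G$ that occurs on both paths belongs to $M$. Its slack then has, on both paths, the sign that it has at $M$. So for each $i\in G$ occurring on either path we may define $\tau_i$ as the sign of $y_i$ there. The other signs on $G$ are arbitrary.

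An index outside $G$ that occurs on the first path belongs to $B$, and its slack keeps the sign that it has at $B$. The same holds for the second path and $B'$. Thus any $\sigma$ as in the statement agrees with every basis on both paths, and both are edge paths of $X_\sigma$. □

### 2.2 The Diameter of the Constraint Set

In this section $A$ satisfies (i) and the right-hand side varies. Call $b$ *regular* if (ii) holds. We write $v_b(M)$ for $v(M)$; this point is defined for every $b$. Two standard lemmas reduce all right-hand sides to a limited number of regular ones.

**Lemma 2.2.1:**

The regular vectors $b$ are dense in $E^n$. They fall into at most $n^{m^2}$ classes such that, within a class, the signs of the slacks at every basis are constant. In particular, for every $\sigma$, the graph of $X_\sigma(b)$ depends only on the class of $b$.

**Proof:**

For a basis $M$ and $i\in M$, the slack $b_i-A_{i.}v_b(M)$ is a nonzero linear function of $b$. A vector $b$ is regular exactly when none of these functions vanishes, which proves density.

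There are $h=m\binom nm<n^m$ such functions. They do not change when $b$ is replaced by $b+Az$, so they are functions on a quotient space of dimension $m$. Their zero sets divide that space into at most $\sum_{i\le m}\binom hi\le(h+1)^m\le n^{m^2}$ regions. These regions are the classes. □

**Lemma 2.2.2:**

For every $\sigma$ and $b$ there is a regular $b'$ with $\delta(X_\sigma(b))\le\delta(X_\sigma(b'))$.

**Proof:**

Assume $X_\sigma(b)\ne\emptyset$. Choose a regular $b'$ near $b$ with $\sigma_i(b_i'-b_i)>0$ for all $i$, so that $X_\sigma(b')\supseteq X_\sigma(b)$. If $b'$ is near enough, every basis infeasible for $b$ is infeasible for $b'$. Then $v_{b'}(M)\mapsto v_b(M)$ maps vertices of $X_\sigma(b')$ to vertices of $X_\sigma(b)$. Adjacent vertices share $d-1$ independent tight constraints, so their images are adjacent or equal.

It remains to show that the map is onto. A vertex $u$ of $X_\sigma(b)$ is the unique maximizer of some function $wx$. The two polyhedra have the same recession cone, so $wx$ attains its maximum over $X_\sigma(b')$ at a vertex $v_{b'}(M)$. Then $w$ is a nonnegative combination of the rows $\sigma_iA_{i.}$, $i\notin M$. Hence $v_b(M)$ maximizes $wx$ over $X_\sigma(b)$, and so equals $u$. □

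The main theorem of the paper follows.

**Theorem 2.2.1:**

Let any $d$ rows of $A$ be linearly independent, and let $S\subseteq N$ be an $s$-set. Call $\rho\in\{+1,-1\}^S$ *exceptional* if $\delta(X_\sigma(b))>K$ for some $b\in E^n$ and some $\sigma$ extending $\rho$. The number of exceptional $\rho$ is at most

$$n^{2m^2}\sum_{i<K}\binom si .$$

If $s\ge\max(10K,\;100m^2\log n)$, this number is at most $2^{s/2}$.

**Proof:**

By Lemma 2.2.2, only regular $b$ need be considered. Fix one $b$ from a class of Lemma 2.2.1, and fix two bases $B$ and $B'$. Let $\mathcal E$ be the family of those $\rho$ having an extension $\sigma$ for which $B$ and $B'$ are vertices of $X_\sigma(b)$ at distance greater than $K$.

We claim that $\mathcal E$ shatters no $K$-set $G\subseteq S$. If $G$ meets $B\cup B'$, then all members of $\mathcal E$ have the same sign at some index of $G$. If $G$ is disjoint from $B\cup B'$, then no member of $\mathcal E$ restricts to the signs $\tau$ of Theorem 2.1.1. This proves the claim, and Lemma 1.2.2 gives $|\mathcal E|\le\sum_{i<K}\binom si$.

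Every exceptional $\rho$ belongs to one of these families, and there are at most $n^{m^2}n^{2m}\le n^{2m^2}$ of them. This proves the first bound. Under the stated condition on $s$ we have $n^{2m^2}\le2^{0.02s}$, and the second bound follows from (2). □

The function $n/\log n$ is increasing for $n\ge3$, and $1500m^2\log m\le m^{13}$. Consequently,

$$n\ge10K\quad\text{implies}\quad n\ge100m^2\log n\quad\text{and}\quad n^m\le2^{n/200}. \tag{4}$$

**Corollary 1:**

Under the assumptions of Section 1, if $n\ge10K$, then

$$\text{Prob}\,[\delta(X)>K]\le2^{-n/2}\qquad\text{and}\qquad E[\delta(X)\mid P\text{ is feasible}]\le K+1 .$$

**Proof:**

By (4), Theorem 2.2.1 applies with $S=N$ and gives the first inequality. The diameter is always at most the number of bases, which is at most $n^m$. By Theorem 1.1.1 and (4), the conditional expectation is at most $K+2n^m2^{-n/2}\le K+1$. □

**Corollary 2:**

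For all $n$ and $d$, an arrangement satisfying (i) and (ii) has at most $n^{2K}$ cells of diameter greater than $K$. For fixed $m$, this is a polynomial in $n$.

**Proof:**

Take $S=N$, and use $\sum_{i<K}\binom ni\le n^K$ and $2m^2\le K$. □

In our range most of the sets $X_\sigma$ are unbounded. The same conclusion holds, however, for the cells of a spherical arrangement, all of which are polytopes.

**Corollary 3:**

Let $\hat A$ be an $n\times(d+1)$ matrix, any $d+1$ rows of which are linearly independent, and let $n\ge10K$. When the cone $\{z\mid\sigma_i\hat A_{i.}z\ge0,\ i\in N\}$ is nonzero, let $Q_\sigma$ be a polytope over which it is the cone. Then $\delta(Q_\sigma)>2K+1$ for at most $2^{1+n/2}$ sign vectors.

**Proof:**

Choose coordinates $z=(z_0,x)$ so that the hyperplane $z_0=0$ contains none of the lines defined by $d$ of the equations $\hat A_{i.}z=0$. Write $\hat A=(b,-A)$. Then $A$ satisfies (i).

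The sections of the cone by $z_0=1$ and $z_0=-1$ are $X_\sigma(b)$ and $-X_{-\sigma}(b)$. Their graphs are subgraphs of the connected graph of $Q_\sigma$, and together they contain all its vertices. Thus $\delta(Q_\sigma)\le2K+1$ unless $\sigma$ or $-\sigma$ is exceptional. □

The bound of Corollary 1 cannot be replaced by anything smaller than $m$.

**Proposition 2.2.1:**

Under the assumptions of Section 1, if $n\ge10K$, then $\delta(X)\ge m$ with probability at least $1-2^{-n/4}$.

**Proof:**

Split $N$ into two parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $I$ be one of them and let $k=|I|$. The flat on which $y_i=0$ for all $i\notin I$ has dimension $k-m$. The hyperplanes indexed by $I$ form an arrangement in it that satisfies (i) and (ii).

By Theorem 1.1.1, this flat misses $X$ with probability $2^{-k}\sum_{i<m}\binom ki\le2^{-k}n^m$. If it meets $X$, then $X$ has a vertex whose basis lies in $I$. By (4), with probability at least $1-2^{-n/4}$ this happens for both parts. The two bases are then disjoint, and each edge exchanges only one index. □

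### 2.3 The Objective Function and the Simplex Method

We now assume (i)–(iii). By (iii), $cx$ is not constant on any line of the arrangement. We use it to order the vertices of each line from lowest to highest.

**Theorem 2.3.1:**

Under the assumptions of Section 1, let $n\ge10K$. With probability at least $1-2^{-n/2}$, every vertex of $X$ has an increasing path of at most $10m^2\log m$ edges to a vertex at which an increasing ray of $X$ begins.

**Proof:**

Fix the data, a basis $B$, and a $K$-set $G$ disjoint from $B$. Repeat the construction in Lemma 2.1.3 with $U_0=B\cup G$, but admit only increasing paths in the definition of reachability. Lemma 2.1.1 remains true, provided that in part (ii) $M'$ is higher than $M$. This time, stop as soon as some $M\in\mathcal F$ is the highest vertex of a line $L\subseteq U$.

Suppose that we have not stopped and that $k>m$. Each line in $U$ has at most $m$ vertices in $\mathcal F$, so at least $|\mathcal F|(k-m)/m$ lines meet $\mathcal F$. On each of them, the highest member of $\mathcal F$ has a higher neighbor $L-l$, which belongs to $\mathcal F_l\setminus\mathcal F$. Averaging over $l$ as before, we can multiply the density by at least $1+1/m\ge2^{1/m}$.

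After $t$ steps the density is at least $2^{t/m}(K+m)^{-m}$. By (1), this forces $t\le10m^2\log m<K$. Thus $k>m$ throughout, and the construction stops within $10m^2\log m$ steps.

We obtain an increasing non-returning path from $B$ to the highest vertex $M$ of a line $M+j$, where $j\in G$ does not occur on the path. Give the indices of $G$ that occur on the path the signs of their slacks there. Give $j$ the sign that $y_j$ has above $M$ on this line. If $\sigma$ agrees with $B$ and has these signs, then $X_\sigma$ contains the path and the increasing ray from $M$.

Hence the sign vectors for which $B$ is a vertex violating the conclusion shatter no $K$-set. By Lemma 1.2.2, (2) and (4), their number, summed over all $B$, is at most $n^m2^{0.48n}\le2^{n/2}$. □

For larger $n$, a short increasing path can be found by a simple pivot rule. At each vertex, the *Random-Edge rule* chooses uniformly among the increasing edges, including rays. It stops when it chooses a ray or when there is no increasing edge.

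We first study a process in which the direction of an inequality is drawn afresh at every step. Let $U\subseteq N$ be a $k$-set, $k>m$. At a basis $M\subseteq U$, draw $j$ uniformly from $U\setminus M$ and toss a fair coin. On tails, stay at $M$. On heads, move to the next higher vertex of the line $M+j$, or stop if there is none.

**Lemma 2.3.1:**

From any starting basis, the probability that this process has not stopped after $t$ steps is at most

$$k^{m/2}\exp\big(-t/(12m^2)\big).$$

**Proof:**

Let $f(M)$ be the probability that, at a given time, the process is at $M$ and has not stopped. Let $f'$ be the corresponding function one step later. Then

$$f'(M)=\frac1{k-m}\sum_{L}\frac{f(M)+f(M_L^-)}2 .$$

The sum is over the lines $L\subseteq U$ through $M$, and $M_L^-$ is the lower neighbor of $M$ on $L$. If there is no lower neighbor, $f(M_L^-)$ is read as zero.

On one line, let $f_1,\dots,f_{m+1}$ be the values of $f$ from the lowest vertex to the highest. Put $f_0=0$ and $D=\sum_{i=1}^{m+1}(f_i-f_{i-1})^2$. The Cauchy–Schwarz inequality gives $f_i^2\le iD$, so

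$$\sum_if_i^2\le\tfrac12(m+1)(m+2)D\le\tfrac32m^2D .$$

Therefore

$$\sum_{i=1}^{m+1}\Big(\frac{f_i+f_{i-1}}2\Big)^2\le\sum_if_i^2-\frac D4\le\Big(1-\frac1{6m^2}\Big)\sum_if_i^2 .$$

The square of an average is at most the average of the squares, and every basis lies on $k-m$ lines. Summing over all lines, we obtain

$$\sum_Mf'(M)^2\le\Big(1-\frac1{6m^2}\Big)\sum_Mf(M)^2 .$$

Initially the sum of squares is one. There are at most $k^m$ bases, so a second use of the Cauchy–Schwarz inequality gives the stated bound on $\sum_Mf(M)$ at time $t$. □

**Theorem 2.3.2:**

Under the assumptions of Section 1, let $n\ge4T^2$. For feasible $P$, let $R(P)$ be the maximum, over all starting vertices, of the expected number of pivots of the Random-Edge rule. Then

$$\text{Prob}\,[P\text{ is feasible and }R(P)>3T]\le n^{-m}e^{-\sqrt n/16},$$

and

$$E[R(P)\mid P\text{ is feasible}]\le3T+1 .$$

**Proof:**

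Fix the data and a basis $B$, and let $\sigma$ be uniform among the sign vectors that agree with $B$. Let $J=(j_1,\dots,j_T)$ be a sequence of distinct indices outside $B$. The *scan* of $J$ starts at $B$. At step $t$ it examines the edge of $X_\sigma$ obtained by releasing constraint $j_t$ at the current vertex, and follows that edge if it is increasing. The scan *succeeds* if it follows a ray, and fails otherwise. Its outcome depends only on the signs of the indices in $J$. Let $F_B(\sigma)$ be the fraction of sequences $J$ whose scan fails.

*(i) The mean of $F_B$.* Let $G$ be a $T^2$-set disjoint from $B$. Run the process of Lemma 2.3.1 from $B$ on $U=B\cup G$ for $T$ steps. If it stops earlier, let the draws and tosses continue without effect.

An element of $G$ not yet drawn is never in the current basis. Hence the draws are distinct elements of $G$ with probability $\prod_{t<T}(1-t/T^2)\ge1/2$. Given this event, they form a uniformly distributed sequence of distinct elements of $G$, and the tosses are fair and independent. The process then has the law of a scan, because each new sign $\sigma_{j_t}$ makes the examined edge increasing with probability $1/2$, independently of the past.

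By (1), $T^2+m\le m^{22}$. Averaging over $G$ and using Lemma 2.3.1, we get

$$E\,F_B\le2\,m^{11m}\exp(-10m\log m)\le2m^{-3m}\le\tfrac14 .$$

*(ii) The upper tail of $F_B$.* We use Hoeffding's averaging argument [11, Section 5]. Put $a=\lfloor(n-m)/T\rfloor$, so that $a\ge n/(2T)\ge\sqrt n$. From an ordering of $N\setminus B$, cut $a$ disjoint sequences of length $T$. Subtract from the failure indicator of each sequence its mean over $\sigma$, and let $Z$ be the average of these $a$ variables.

The variables are independent and have mean zero, and each ranges over an interval of length one. Hoeffding's lemma gives $E\,e^{aZ}\le e^{a/8}$. The average of $Z$ over all orderings is $F_B-E\,F_B$. By convexity, this difference satisfies the same exponential bound. Markov's inequality now gives

$$\text{Prob}\,[F_B>\tfrac12]\le e^{a/8-a/4}\le e^{-\sqrt n/8}.$$

Call a sign vector *good* if $F_B(\sigma)\le1/2$ for every vertex $B$ of $X_\sigma$. The fraction of all sign vectors that are not good is at most $n^me^{-\sqrt n/8}$. At $n=4T^2$, (1) gives $\ln n\le24\log m$, and hence $2m\ln n\le\sqrt n/16$. The last inequality persists for larger $n$. So the fraction that are not good is at most $n^{-m}e^{-\sqrt n/16}$.

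*(iii) The number of pivots.* Fix a good $\sigma$. The Random-Edge rule can be carried out by drawing indices independently and uniformly from $N$, and following the corresponding edge whenever the index is outside the basis and the edge is increasing.

From any vertex $B$, the next $T$ draws are distinct and outside $B$ with probability at least $1-(Tm+T^2/2)/n\ge3/4$. Given this, they form a uniformly chosen scan, which succeeds with probability at least $1/2$. Thus each block of $T$ draws ends the algorithm with probability at least $1/3$, whatever the current vertex. It follows that $R(P)\le3T$, which proves the first assertion.

An increasing path never repeats a basis, so always $R(P)\le n^m$. By Theorem 1.1.1, the conditional expectation is at most $3T+2e^{-\sqrt n/16}\le3T+1$. □

## 3. FINAL REMARKS

The results do not depend on the form in which the program is written. Consider a system of $m$ equations in $n$ nonnegative variables $y$. Its solutions can be written as $y=b-Ax$, and reversing inequality $i$ amounts to changing the sign of column $i$ and of its cost. The theorems therefore hold for nondegenerate programs in standard form whose distribution is invariant under these sign changes.

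In particular, they apply to the dual of $P$, with $d$ in place of $m$. If $n\ge10\lceil150d^2\log d\rceil$, the *dual* feasibility set has expected diameter $O(d^2\log d)$.

Several questions remain.

(1) Is the expected diameter polynomial for all $n$ and $d$? Our paths use each index only once, and this is why the number of random directions must be as large as the length of the path. A version of Theorem 2.1.1 with $|G|=O(m)$ and any polynomial length would extend the result, for fixed $b$, to all $n\ge Cm$ with $C$ a constant.

(2) What happens when $P$ is conditioned on having an optimal solution? In our range this event has exponentially small probability [2], and the paths of Section 2.3 end by proving unboundedness. The bounded cells are likewise fewer than the exceptions allowed by Theorem 2.2.1. Our results therefore say nothing about the conjecture of Deza, Terlaky and Zinchenko [8] on the average diameter of bounded cells.

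(3) What is the true order of the diameter in our range, for the worst distribution? We have placed it between $m$ and $O(m^2\log m)$. For comparison, the bound of Adler, De Loera, Klee and Zhang [3] for the graph of a whole spherical arrangement, in which paths may cross the hyperplanes freely, is of order $m^2$.

(4) Is the Random-Edge rule already polynomial on the average when $n\ge10K$?
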